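# The limits of free fairness: diversity reversals in user-item fair recommendations

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that guarantees every item some engagement must sometimes show users items they would not have chosen. Greenwood, Chiniah and Garg proved that, for two user types with opposite preferences, the resulting loss to the worst-off user falls as the types become more evenly mixed. *How far does this benefit of diversity extend?* We give three answers in their model. (a) Under maximal item fairness, one additional user can destroy it. For a suitable large catalog, the loss approximates any prescribed continuous function of the mixing proportion, away from the endpoints. (b) When a population of many types is mixed with its mirror image, the loss under maximal item fairness can swing between nearly 0 and nearly 1 exponentially often in the number $n$ of items. Deciding whether it swings at all is NP-hard. (c) If such a mixture need only meet a fixed fraction $\gamma<1$ of optimal item fairness, the largest possible number of swings between two fixed levels in $(0,\gamma)$ is $\log_R n+O(1)$, for an explicit base $R$.

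## 1 Introduction

Platforms that match users with songs, products or papers answer to both sides of the match. Users want relevant recommendations, and producers want an audience. Multi-sided fairness algorithms balance the two, often by maximizing a user objective subject to a guarantee for items [1, 3, 4]. A designer then needs to know when this guarantee is expensive.

Greenwood, Chiniah and Garg [1] propose an appealing answer: item fairness is cheap, or "free," when users have diverse tastes. Their theorem covers two user types that assign the same values to the items in opposite orders. As the mix moves toward one half, the *price of fairness*, the relative loss of the worst-off user, decreases. Their experiments point the same way, and they propose studying more general populations. Later empirical work also attributes free fairness to diversity [2].

This leaves several questions. *Does the theorem survive a third type? If not, can we recognize the populations that diversity helps? Does it matter whether the item guarantee has slack?* Our contributions are as follows.

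**One user can produce any price curve.** We construct two opposite types for which maximal item fairness is nearly free at every mix in $[\epsilon,1-\epsilon]$. We then add one user, who has the same values in a third order. The price becomes any prescribed continuous function of the mix, up to error $\epsilon$ (Theorem 1). The catalog depends on the function and is large. Two types, opposite or not, cannot do this (Proposition 3).

**Exponentially many reversals, and hardness.** The construction of [1] extends naturally to mixing any population with its mirror image. Under maximal item fairness, the price along such a path can rise from nearly 0 to nearly 1 a total of $2^{\Omega(n)}$ times, with $n$ items and $O(n^2)$ types. With inputs written in binary, it is NP-hard to decide whether this happens even once (Theorem 2).

**A tight bound under slack.** Suppose that items are guaranteed a fixed fraction $\gamma<1$ of their optimum. We characterize exactly which sequences of user and item fairness values can be approximated along mirror mixtures (Theorem 3). This determines the largest number of reversals up to an additive constant. It is logarithmic in the smaller of the number of items and the number of types (Corollary 4).

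These effects have a common source. Mixing a population with its mirror image enlarges the set of achievable guarantees, but it can also raise the benchmark that items are promised. The monotonicity in [1] depends on the first effect outweighing the second.

## 2 Formal Model

We use the model of [1], with users grouped by type.

**Users, items, and utilities.** There are $n$ items. A *population* is a finite list of types $i$, each with a mass $\mu_i>0$ and utilities $w_{ij}>0$. A policy $\rho$ gives each type a distribution $\rho_i$ over items. Let $W_j=\sum_i\mu_iw_{ij}$, and call $q_{ij}=\mu_iw_{ij}/W_j$ the *share* of type $i$ in item $j$. The normalized utilities are

$$U_i(\rho)=\frac{\sum_j\rho_{ij}w_{ij}}{\max_jw_{ij}},\qquad I_j(\rho)=\sum_iq_{ij}\rho_{ij}.$$

Averaging the recommendations of identical users preserves every $I_j$ and cannot lower the minimum user utility. We may therefore split or merge identical types freely.

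**Fairness objectives.** Let $U_{\min}=\min_iU_i$, $I_{\min}=\min_jI_j$ and $I^*=\max_\rho I_{\min}(\rho)$. A policy attaining $I^*$ is *item-optimal*. For $0<\gamma\le1$, define

$$U^*(\gamma)=\max\{U_{\min}(\rho):I_{\min}(\rho)\ge\gamma I^*\},\qquad \pi_\gamma=1-U^*(\gamma).$$

The price of fairness in [1] is $\pi_1$. We always have $\pi_\gamma\le\gamma$: use an item-optimal policy with probability $\gamma$, and otherwise show each user her favorite.

**Diversity.** Fix an involution $\sigma$ of the items. The *mirror image* of a utility vector $v$ is given by $\bar v_j=v_{\sigma(j)}$, and $\bar P$ denotes the mirror image of a population $P$. A *mirror market* is the family

$$P_\alpha=\alpha P+(1-\alpha)\bar P,\qquad 0<\alpha<1,$$

where the coefficients multiply masses. Its number of types is the number of distinct utility vectors in $P_\alpha$. It becomes more diverse as $\alpha$ increases to $1/2$. We write $I^*(\alpha)$, $U^*(\gamma,\alpha)$ and $\pi_\gamma(\alpha)$ for its values.

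Theorem 3 of [1] treats the case where $P$ is a single type $v_1>\dots>v_n>0$ and $\sigma(j)=n+1-j$. It states that $\pi_1(\alpha)$ is decreasing on $(0,1/2]$.

**Research question: reversals.** For $p<p'$, a mirror market has $T$ *reversals from $p$ to $p'$* at level $\gamma$ if there are

$$\alpha_1<\alpha_1'<\dots<\alpha_T<\alpha_T'\le\tfrac12\quad\text{with}\quad \pi_\gamma(\alpha_t)\le p,\quad \pi_\gamma(\alpha'_t)\ge p'\quad\text{for all }t.$$

In the setting of [1] there are none at $\gamma=1$. We ask how many there can be in general.

**Discussion.** Allowing any involution is only a convenience. Appendix A shows that order reversal suffices, at the cost of doubling the catalog. It also treats exposure-based item utilities and Nash welfare.

## 3 Theoretical framework

Our first tool describes item-optimal policies through multipliers that we call *boosts*. It follows from linear programming duality, and part (i) also appears in [1].

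**Proposition 1.** *With $n$ items and $K$ types, $1/n\le I^*\le\min\{1,K/n\}$. There are boosts $a_1,\dots,a_n>0$ such that every item-optimal policy*

*(i) has $I_j=I^*$ for all $j$, and*

*(ii) gives each type $i$ only items that maximize its score $a_jw_{ij}$.*

*Conversely, if a policy equalizes the $I_j$ and satisfies (ii) for some positive $a$, then it is item-optimal and $a$ is a valid vector of boosts.*

Our second tool records what diversity does guarantee. Call $(c,u)\in[0,1]^2$ *attainable* if some policy has $I_{\min}\ge c$ and $U_{\min}\ge u$.

**Proposition 2.** *In a mirror market, let $\alpha<\alpha'\le1/2$. Every pair attainable at $\alpha$ is attainable at $\alpha'$. Consequently, if $\gamma<1$ and $(\lambda,u)$, $(\lambda',u')$ are the values of $(I^*,U^*(\gamma))$ at $\alpha$ and $\alpha'$, then*

$$\lambda\le\lambda'\qquad\text{and}\qquad\gamma\frac{\lambda}{\lambda'}+(1-\gamma)\frac{u}{u'}\le1.\tag{1}$$

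Both propositions are proved in Appendix B.

## 4 One additional user and fairness tradeoffs

**Example 1.** Let $v=(100,10,1)$ and $\bar v=(1,10,100)$. To a large crowd of these types, add one user with $z=(100,20,1)$.

If the whole crowd has type $\bar v$, the boosts are $(100,10,1)$. She receives her favorite, the crowd receives a nearly uniform item, and the price is about $0.63$.

If the crowd is evenly split, both types must serve the middle item, and the boosts are $(1,10,1)$. Without her, the price would fall to about $0.45$. But her scores are $(100,200,1)$, so she always receives the middle item. The price rises to $0.8$. $\square$

The most heavily boosted items lie on the boundary between the two types. This boundary moves with the mix, and the additional user can be made to follow it.

**Theorem 1.** *Let $f:[0,1]\to[0,1]$ be continuous and let $0<\epsilon<1/2$. There are $n$, values $v_1>\dots>v_n>0$, a rearrangement $z$ of $v$, and $m_0$ such that the following hold for all $m\ge m_0$ and $\alpha\in[\epsilon,1-\epsilon]$.*

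- *With $\alpha m$ users of type $(v_1,\dots,v_n)$ and $(1-\alpha)m$ of type $(v_n,\dots,v_1)$, we have $\pi_1\le\epsilon$.*
- *After adding one user of type $z$, we have $|\pi_1-f(\alpha)|\le\epsilon$.*

*Proof sketch.* Each opposite type has a large set of favorites, which keeps its utility near 1. Between the two sets we place classes of items with geometrically spaced values. The class sizes make the boundary sweep through the classes as $\alpha$ varies. The additional user values one marked item in each class, and the boosts send her to a marked item next to the boundary. Her values for the marked items encode $1-f$. The full proof is in Appendix C. $\square$

The harm need not be limited to a minority. Replacing her by $M$ users with utilities $z/M$ changes neither their total share nor their normalized utilities, and $M$ can far exceed $m$.

A third type is necessary, since two types cannot follow a steep function.

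**Proposition 3.** *For any two types with masses $\alpha$ and $1-\alpha$,*

$$|\pi_1(\alpha)-\pi_1(\alpha')|\le2\left|\log\frac{\alpha}{1-\alpha}-\log\frac{\alpha'}{1-\alpha'}\right|.$$

## 5 Many types and fairness tradeoffs

Theorem 1 uses more items to draw more complicated curves. We now show that a small market can already have a very complicated curve.

**Theorem 2.** *Fix a rational $0<\epsilon<1/2$, and let $\gamma=1$.*

- *For every $k\ge1$, some mirror market with $4k+3$ items and $O(k^2)$ types has $\pi_1(\alpha)\le\epsilon$ at every multiple of $2^{-k}$ in $(0,1)$, and $\pi_1(\alpha)\ge1-\epsilon$ at every odd multiple of $2^{-k-1}$. It therefore has $2^{k-1}-1$ reversals from $\epsilon$ to $1-\epsilon$.*
- *Given a mirror market with rational data written in binary, it is NP-hard to distinguish the case that $\pi_1(\alpha)\le\epsilon$ for all $\alpha$ from the case that there is a reversal from $\epsilon$ to $1-\epsilon$.*

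*Proof sketch.* One dominant type fixes $I^*\approx1/2$, so every other item must win half of its audience. Suppose each audience member has one alternative item. The boost needed to win half of them is then a weighted median of the alternatives' boosts, so the item acts as a majority gate. The gate weights may depend linearly on $\alpha$. We use these gates to extract the binary digits of $\alpha$ and evaluate a Boolean formula on them. One type receives a nearly worthless item when the formula is true. The full proof is in Appendix D. $\square$

Thus, unless P = NP, no efficient test identifies the mirror markets in which diversity never causes a large increase in price.

## 6 Slack and fairness tradeoffs

When $\gamma<1$, inequality (1) says that users can lose only if the item benchmark grows. It turns out to be the only restriction on the sequence of values.

Call a sequence $(\lambda_t,u_t)_{t=1}^T$ in $(0,1]\times[1-\gamma,1]$ *realizable* if, for every $\epsilon>0$, there are a mirror market and mixes $\alpha_1<\dots<\alpha_T\le1/2$ with

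$$|I^*(\alpha_t)-\lambda_t|\le\epsilon\quad\text{and}\quad|U^*(\gamma,\alpha_t)-u_t|\le\epsilon\quad\text{for all }t.$$

**Theorem 3.** *Let $0<\gamma<1$. A sequence is realizable if and only if $(\lambda_t,u_t)$ and $(\lambda_{t'},u_{t'})$ satisfy (1) for all $t<t'$. In that case $n=1+2\sum_t\lceil1/\lambda_t\rceil$ items and at most $4n$ types suffice, for every $\epsilon$.*

*Proof sketch.* Each term gets a block of items whose audience imposes one linear constraint on attainable pairs. As $\alpha$ grows, newcomers who like these items take over the blocks one at a time, removing their constraints. The full proof is in Appendix E. $\square$

If every $u_t>1-\gamma$, then (1) holds whenever the $\lambda_t$ grow fast enough. Hence every finite sequence of prices in $[0,\gamma]$ can be approximated. The cost in market size is as follows.

**Corollary 4.** *Let $0<p<p'<\gamma<1$, and put*

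$$R=\frac{\gamma(1-p')}{\gamma-p'+(1-\gamma)p}>1.$$

*Among mirror markets with at most $n$ items and at most $K$ types, the largest number $T_{\max}$ of reversals from $p$ to $p'$ at level $\gamma$ satisfies*

$$\log_R\min\{n,K\}-C\ \le\ T_{\max}\ \le\ \log_R\min\{n,K\},$$

*where $C$ depends only on $R$.*

For example, at $\gamma=0.9$, each further reversal from $0.1$ to $0.8$ asymptotically multiplies the required catalog size by $18/11$. At $\gamma=1$, four further items double the number of reversals in Theorem 2.

## 7 Related work

The closest work is Greenwood et al. [1]. We take from it the model, the mixing of opposite types, and the threshold structure of two-type solutions. Seputis et al. [2] find empirically that free fairness disappears when users receive several items, and they explain the single-item case through diversity. Our failures occur with a single recommendation. Wang and Joachims [4] give worst-case conflicts among user fairness, item fairness and ranking diversity. Chen et al. [3] bound a price of fairness for platform revenue, following Bertsimas et al. [5]. These results do not track the price as the population changes. Liu and Burke [6] and Farastu et al. [7] observe that flexible users can be made to carry the cost of item fairness. Theorem 1 exploits this mechanism.

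If items are viewed as agents and users as goods, item-optimal policies are the egalitarian rule of fair division. Bogomolnaia et al. [8] show that under this rule additional goods can hurt an agent. We measure the welfare of the other side, and we determine how often it can fall.

Exponentially long solution paths are classical for network flows [9]. Disser and Skutella [10] show that it is NP-hard to decide whether a parametric minimum-cost flow ever uses a given arc. Theorem 2 borrows their strategy of making one parameter enumerate candidate solutions. Our gadgets differ because we may choose only a population, while the constraints and the benchmark follow from it. Theorem 1 is in the spirit of the "anything goes" theorems for excess demand [11], though it does not use them.

## 8 Discussion

Our results suggest two lessons for design. First, the form of the item guarantee matters. In a mirror market with a fixed absolute guarantee, diversity never hurts the worst-off user (Proposition 2). With a guarantee indexed to $I^*$, it can. Second, slack matters. At $\gamma=1$, a low measured price on a fine grid of mixes need not imply a low price between them. Any fixed slack limits the number of large reversals to a logarithm.

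**Limitations.** These are worst-case constructions, and they do not contradict the average trends measured in [1]. The catalog in Theorem 1 is at least exponential in the number of steps used to approximate $f$. Theorems 2 and 3 use masses spanning many orders of magnitude. Theorem 3 prescribes the values but not the mixes $\alpha_t$, and in our construction all but the last are close to zero. We do not determine the optimal exponent in Theorem 2, and we treat only single-item recommendations with known utilities.

## A Extensions

**Order reversal.** Replace each item $j$ by identical copies $(j,0)$ and $(j,1)$. Splitting or merging recommendation probabilities shows that $(c,u)$ was attainable exactly when $(c/2,u)$ is now attainable. Every $\pi_\gamma$ is therefore unchanged. The involution $(j,0)\leftrightarrow(\sigma(j),1)$ has no fixed points, so it is order reversal after renumbering.

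**Exposure.** Suppose instead that $I_j=\sum_i\mu_i\rho_{ij}/\sum_i\mu_i$. Then $I^*=1/n$ for every population, and the nesting argument of Proposition 2 still applies. Thus $\pi_\gamma(\alpha)$ is nonincreasing on $(0,1/2]$ in every mirror market.

**Nash welfare.** Replacing the item objective by Nash welfare does not restore monotonicity.

**Proposition 4.** *For every continuous $f:[0,1/2]\to[0,1]$ and $0<\epsilon<1/2$, there is a mirror market in which, for all $\alpha\in[\epsilon,1/2]$, every policy maximizing $\sum_j\log I_j$ has $|1-U_{\min}-f(\alpha)|\le\epsilon$.*

*Proof.* Put $y=\frac12\log\frac{1-\alpha}{\alpha}$ and $g(y)=\max\{1-f(\alpha),\epsilon/2\}$, extended evenly to $y<0$. Choose $\delta$ so that $g$ varies by at most $\epsilon/2$ over distance $\delta$. The items are a *hit* and the points $x$ of a finite symmetric grid of spacing $\delta$ that contains $0$ and covers the relevant range of $y$. The involution fixes the hit and sends $x$ to $-x$.

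Each item has fans, with utility 1 for it and $\eta$ for all other items. The hit's fans have mass 2. The fans of $x$ have mass

$$g(x)\big(\alpha e^x+(1-\alpha)e^{-x}\big)=2g(x)\sqrt{\alpha(1-\alpha)}\cosh(x-y).$$

One further type has mass $\eta$, utility 1 for the hit, and utility $g(x)$ for $x$.

As $\eta\to0$, giving all fans their favorites makes every $I_j\to1$, uniformly in $\alpha$. Since $I_j\le1$, the same holds at any Nash optimum. By the first-order conditions, each type receives only items maximizing $w_{ij}/(W_jI_j)$. For small $\eta$, fans therefore receive their favorites.

For the last type, this quantity tends to $1/2$ on the hit. On item $x$ it tends to $1/\big(2\sqrt{\alpha(1-\alpha)}\cosh(x-y)\big)$, which equals 1 at $x=0$. So she receives only grid points within $\delta$ of $y$, and her utility is within $\epsilon$ of $1-f(\alpha)$. $\square$

## B Proof of Section 3 results

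*Proof of Proposition 1.* The uniform policy gives $I_j=1/n$. Every policy has $I_j\le1$ and $\sum_jI_j\le\sum_{i,j}\rho_{ij}=K$. This proves the bounds.

By the minimax theorem, some probability vector $y$ has $\max_\rho\sum_jy_jI_j(\rho)=I^*$. Put $a_j=y_j/W_j$, so that

$$\sum_jy_jI_j(\rho)=\sum_i\mu_i\sum_ja_jw_{ij}\rho_{ij}.$$

An item-optimal policy makes the left side at least $I^*$, so it maximizes this expression. This gives (ii). If $a_j=0$, then (ii) implies $I_j=0$, which is impossible. Hence every $y_j>0$, and (i) follows.

For the converse, take $y_j\propto a_jW_j$. The given policy maximizes $\sum_jy_jI_j$, so its common item utility is at least $I^*$, and hence equals $I^*$. The preceding argument then applies to this $y$. $\square$

*Proof of Proposition 2.* For some $\theta\in[0,1]$, we have $P_{\alpha'}=\theta P_\alpha+(1-\theta)P_{1-\alpha}$. Use a policy attaining $(c,u)$ on the first part, and its mirror image on the second. Every user gets at least $u$. The inequalities $\sum_i\mu_iw_{ij}(\rho_{ij}-c)\ge0$ hold in each part, so they hold in the sum. This proves nesting, and hence $\lambda\le\lambda'$.

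At $\alpha'$, both $(\gamma\lambda,u)$ and $(\lambda',0)$ are attainable. Mix the two policies, with weight $(1-\gamma)\lambda'/(\lambda'-\gamma\lambda)\in(0,1]$ on the first. The resulting item guarantee is $\gamma\lambda'$. Therefore $u'\ge u(1-\gamma)\lambda'/(\lambda'-\gamma\lambda)$, which rearranges to (1). $\square$

## C Proof of Theorem 1 and Proposition 3

### C.1 Main proof

**Construction.** Put $s=(1-\alpha)/\alpha$, so that $s\in[\epsilon,1/\epsilon]$ in the range of interest. Define

$$\psi(\alpha)=\begin{cases}s^2-1,&s\ge1,\\1-s^{-2},&s\le1.\end{cases}$$

This is a homeomorphism from $(0,1)$ to $\mathbb R$. The function $g(y)=\max\{1-f(\psi^{-1}(y)),\epsilon/4\}$ is uniformly continuous. Choose a positive integer $D$ such that $g$ varies by at most $\epsilon/4$ over distance $3/D$, and an integer $T\ge D\epsilon^{-2}+2$.

Let $k$ range over $\pm\frac12,\pm\frac32,\dots,\pm(T-\frac12)$. For a large integer $B>256/\epsilon^2$, put $H=B^{T+1}$ and $N=DB^{4T+2}$. Let $v^0$ list the following values in weakly decreasing order.

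| Items | Number | Value |
|---|---|---|
| head | $N$ | $H$ |
| spares | one for each $k$ | $g(k/D)H$ |
| class $k$ | $B^{2T-2\lvert k\rvert}$ | $B^k$ |
| tail | $N+2T$ | $1/H$ |

Order reversal exchanges class $k$ with class $-k$, and the head and spares with the tail. For an integer $c$ with $|c|\le T$, let $L_c$ consist of the head, the spares and the classes $k>c$. For a vector $v$, write $r_j=v_j/\bar v_j$ and

$$G_c(s)=\sum_{j\in L_c}\Big(1+\frac s{r_j}\Big)-\sum_{j\notin L_c}\Big(1+\frac{r_j}s\Big).$$

This compares the loads of the two types when the first serves $L_c$ and the second serves the remaining items.

**Lemma 1.** *For large $B$, the vector $v^0$ satisfies the following for all $\alpha\in[\epsilon,1-\epsilon]$ and all integers $|c|\le T$.*

*(a) $r_j>B^{2c}$ for $j\in L_c$, and $r_j<B^{2c}$ otherwise.*

*(b) $G_c<-1$ if $c\ge D\psi+1$, and $G_c>1$ if $c\le D\psi-1$.*

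*(c) $\frac3N\sum_{j\in L_{-T}\setminus\mathrm{head}}(1+s/r_j)<\epsilon/2$.*

Fix such a $B$. These are finitely many strict inequalities on compact ranges of $\alpha$. They therefore also hold for some strictly decreasing $v$ close to $v^0$, with $v_1=H$ and $(1-\epsilon/4)v^0_j\le v_j\le v^0_j$.

Mark one item in each class. Obtain $z$ from $v$ by exchanging, for each $k$, the values of spare $k$ and the marked item of class $k$.

**Locating the boundary.** Number the types $v,\bar v,z$ as $1,2,0$. Consider any item-optimal policy, with or without user 0, and let $\lambda=I^*\in[1/n,3/N]$. Uniformly in $\alpha$,

$$q_{0j}=O(1/m),\qquad \frac1{q_{1j}}=1+\frac s{r_j}+O(1/m),\qquad\frac1{q_{2j}}=1+\frac{r_j}s+O(1/m).$$

For large $m$ we have $q_{0j}<\lambda$, so every item is recommended to type 1 or type 2. Scale the boosts so that the maximum scores of these two types are $B^t$ and $B^{-t}$, for some real $t$. Then

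$$a_j=\min\{B^t/v_j,\ B^{-t}/\bar v_j\}.\tag{2}$$

Type 1 receives only items with $r_j\ge B^{2t}$, and type 2 only items with $r_j\le B^{2t}$.

Let $c=\lceil D\psi\rceil+1$, and suppose $t\ge c$. By (a), type 1 receives only items in $L_c$. Since every $I_j$ equals $\lambda$,

$$1=\sum_{j\in L_c}\rho_{1j}\le\sum_{j\in L_c}\frac\lambda{q_{1j}},\qquad 1\ge\sum_{j\notin L_c}\rho_{2j}\ge\sum_{j\notin L_c}\frac{\lambda-q_{0j}}{q_{2j}}.$$

Subtracting gives $\lambda G_c\ge-O(1/m)$, which contradicts (b) for large $m$. Exchanging the roles of the types shows that $t>\lfloor D\psi\rfloor-1$. Therefore

$$|t-D\psi|<2\qquad\text{and}\qquad|t|<T.$$

**The opposite types.** Type 1 receives only items in $L_{-T}$, and $\rho_{1j}\le3/(Nq_{1j})$. By (c), for large $m$ it receives a head item with probability at least $1-\epsilon/2$. Hence $U_1\ge1-\epsilon$. Symmetrically, $U_2\ge1-\epsilon$. This proves the first claim.

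**The additional user.** An unmarked item has $z_j\le v_j$, so her score for it is at most $B^t<B^T$. By (2), her score for the marked item of class $k$ is within a factor 2 of

$$g(k/D)\,B^{T+1-|k-t|}.$$

Her score is thus at most $2B^T$ when $|k-t|\ge1$. Some class has $|k-t|\le1/2$, and there her score is at least $(\epsilon/8)B^{T+1/2}>2B^T$.

She therefore receives only marked items with $|k-t|<1$, and these satisfy $|k/D-\psi|<3/D$. Her normalized value for each is within $\epsilon/4$ of $g(k/D)$, and hence within $3\epsilon/4$ of $1-f(\alpha)$. Together with $U_1,U_2\ge1-\epsilon$, this gives $|U_{\min}-(1-f(\alpha))|\le\epsilon$ for every item-optimal policy. $\square$

### C.2 Supporting proofs

*Proof of Lemma 1.* Class $k$ has ratio $B^{2k}$. The head and spares have ratios above $B^{2T}$, and the tail has ratios below $B^{-2T}$. This gives (a). The sum in (c) is at most $4T(1+s)B^{2T}$, which is $o(N)$ as $B\to\infty$.

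For (b), first let $c\ge0$. The complement of $L_c$ consists of the mirror image of $L_c$ and the classes with $|k|<c$. Pairing mirror items gives

$$sG_c=(s^2-1)\sum_{j\in L_c}\frac1{r_j}-\sum_{0<k<c}B^{2T-2k}\big(B^{2k}+2s+B^{-2k}\big).$$

The head contributes $N/H^2=DB^{2T}$ to the first sum, and the other items contribute $o(B^{2T})$. The second sum has $c$ terms, each equal to $(1+o(1))B^{2T}$. Thus, uniformly in $s$,

$$sG_c/B^{2T}\longrightarrow D(s^2-1)-c.$$

If $s\ge1$, the limit is $D\psi-c$, and (b) follows. If $s<1$, then $\psi<0\le c$, so only the case $c\ge D\psi+1$ arises. In that case the limit is $s^2D\psi-c\le s^2(D\psi-c)\le-\epsilon^2$, as required.

Negative $c$ follows from the identity $G_{-c}(s)=-G_c(1/s)$, because replacing $s$ by $1/s$ negates $\psi$. $\square$

*Proof of Proposition 3.* Let $\Delta$ be the absolute difference of log-odds. Between $\alpha$ and $\alpha'$, each share changes by a factor of at most $e^\Delta$. Hence so does $I^*$.

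Describe an item-optimal policy by $\phi_j=q_{1j}\rho_{1j}/I^*\in[0,1]$, so that

$$\rho_{1j}=\phi_jI^*/q_{1j},\qquad\rho_{2j}=(1-\phi_j)I^*/q_{2j}.$$

By Proposition 1(ii), there is a threshold such that $\phi_j=1$ when $w_{1j}/w_{2j}$ is above it and $\phi_j=0$ when it is below.

Let $\phi$ attain $U^*(1,\alpha)$, and let $\phi'$ be item-optimal at $\alpha'$. If their thresholds differ, they are comparable coordinatewise. If the thresholds agree, all items at the threshold have identical shares. We can then redistribute $\phi'$ among these items, preserving its sum and item-optimality, to make it comparable with $\phi$.

Suppose $\phi'\ge\phi$; the other case is symmetric. Then $\rho'_1\ge e^{-2\Delta}\rho_1$ and $\rho_2\ge e^{-2\Delta}\rho'_2$ coordinatewise. Each type's distribution therefore moves by at most $1-e^{-2\Delta}\le2\Delta$ in total variation. Hence $U^*(1,\alpha')\ge U^*(1,\alpha)-2\Delta$. Exchanging $\alpha$ and $\alpha'$ completes the proof. $\square$

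## D Proof of Theorem 2

### D.1 Main proof

For $x\in\{0,1\}^k$, let $J_x$ be the open interval of length $2^{-k}$ with left endpoint $\sum_\ell x_\ell2^{-\ell}$. Let $\varphi$ be a CNF formula on $k$ variables that includes every clause $x_\ell\vee\neg x_\ell$. Call $x$ *accepted* if $x$ or its bitwise complement satisfies $\varphi$. We build a mirror market with two properties:

- **(A)** $\pi_1\ge1-\epsilon$ at the midpoint of every accepted $J_x$.
- **(B)** $\pi_1\le\epsilon$ outside the union of the accepted $J_x$.

**Construction.** The items are arranged in levels.

- Level 0 has two *anchors*, $\mathsf T$ and $\mathsf F$.
- Level $\ell\in\{1,\dots,k\}$ has *literal gates* $X_\ell$ and $\bar X_\ell$, representing $x_\ell$ and $\neg x_\ell$.
- Level $k+1$ has *clause gates* $C$ and $\bar C$ for each clause, and a *niche* item $\mathsf N$.

The involution exchanges barred and unbarred gates and fixes the other three items. With $n$ the number of items, put

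$$\delta=\frac\epsilon4,\quad h=2^{-k-2},\quad e=\frac{h\delta}{8n},\quad M=n+\frac2\delta,\quad\zeta=\frac e{2M},\quad\xi=\zeta^{k+2}.$$

Each gate has *inputs* at lower levels, with positive weights summing to 1.

- The inputs of $X_\ell$ are $\mathsf T$ with weight $(\alpha+2^{-\ell}-h)/2$, $\mathsf F$ with weight $(1-\alpha+2^{-\ell}+h)/2$, and $\bar X_i$ with weight $2^{-i-1}$ for each $1\le i<\ell$.
- If $C$ has $r$ distinct literals, its inputs are their gates with weight $\frac1{2r}$ each, $\mathsf T$ with weight $\frac12-\frac1{4r}$, and $\mathsf F$ with weight $\frac1{4r}$.
- A barred gate has the mirrored inputs, with $\alpha$ and $1-\alpha$ exchanged.

The types are as follows. Every utility not listed equals $\xi$.

| Type | Mass | Listed utilities |
|---|---|---|
| anchor type | $1$ | $1+2\delta$ for $\mathsf T$; $1$ for $\mathsf F$ |
| a *link* for each input of weight $\beta$ to a level-$\ell$ gate | $\beta\zeta^\ell$ | $1$ for the gate and for that input |
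| willing | $(\frac12-\delta)\zeta^{k+1}$ | $1$ for $\mathsf N$ and for $\mathsf T$ |
| reluctant | $(\frac12+\delta)\zeta^{k+1}/\delta$ | $\delta$ for $\mathsf N$; $1$ for $\mathsf T$ |
| probe | $\zeta^{k+2}$ | $\delta(1+\delta)$ for $\mathsf N$; $1$ for every $C$ |
| mirror probe | $\zeta^{k+2}$ | $\delta(1+\delta)$ for $\mathsf N$; $1$ for every $\bar C$ |

The masses are affine in $\alpha$, and mirroring exchanges $\alpha$ with $1-\alpha$. This is therefore a mirror market, with $P$ the population at $\alpha=1$. It can be written down in polynomial time.

Fix $\alpha$ and any item-optimal policy, and scale the boosts so that $a_{\mathsf T}=1$.

**Lemma 2.** *Types receive only their listed items, $a_{\mathsf F}=1+2\delta$, and $a_{\mathsf N}=1/\delta$. Every type other than the two probes has utility at least $1-\epsilon$.*

Given a threshold $\tau\in\{1,1+\delta\}$, call item $j$ *on* if $a_j\le\tau$, and *off* otherwise. Thus $\mathsf T$ is on and $\mathsf F$ is off.

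**Lemma 3.** *For either threshold, let $\theta$ be the total weight of a gate's inputs that are on. The gate is on if $\theta>\frac12+2e$, and off if $\theta<\frac12-2e$.*

**Evaluating the formula.** Since $2e<1/(4r)$, a clause gate is on exactly when at least one of its literal inputs is on.

Now suppose that, at the literal levels below $\ell$, the gates that are on are exactly the literals made true by $x_1,\dots,x_{\ell-1}$. Let $y=\sum_{i<\ell}x_i2^{-i}$ and $\Delta=\alpha-y-2^{-\ell}$. Then

$$2\theta(X_\ell)=\alpha+2^{-\ell}-h+(1-2^{1-\ell}-y)=1+\Delta-h,$$

$$2\theta(\bar X_\ell)=1-\alpha+2^{-\ell}-h+y=1-\Delta-h.$$

Since $4e<h$, Lemma 3 gives

$$\begin{aligned}&X_\ell\text{ is off if }\Delta\le0,\text{ and on if }\Delta\ge2h;\\&\bar X_\ell\text{ is off if }\Delta\ge0,\text{ and on if }\Delta\le-2h.\end{aligned}\tag{3}$$

**Proof of (A).** Let $\alpha$ be the midpoint of an accepted $J_x$, and take $\tau=1$. At every level, $|\Delta|\ge2^{-k-1}=2h$, and $\Delta>0$ exactly when $x_\ell=1$. By (3) and induction, the literal gates that are on are exactly those true under $x$. All the clause gates of one of the probes are therefore on. She scores them at most 1 and scores $\mathsf N$ at $1+\delta$. She receives only $\mathsf N$, and her utility is $\delta(1+\delta)\le\epsilon$.

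**Proof of (B).** Suppose $U_{\min}<1-\epsilon$. By Lemma 2, one of the probes receives $\mathsf N$ with positive probability. All her clause gates are then on for $\tau=1+\delta$. The clauses $x_\ell\vee\neg x_\ell$ ensure that at least one literal gate is on at each level.

We apply (3) inductively, maintaining $\alpha\in(y,y+2^{1-\ell})$. At level $\ell$, we must have $\Delta\ne0$, and exactly one literal gate is on. That gate identifies the open half of the current interval that contains $\alpha$. After $k$ levels, the gates that are on describe an assignment $x$ with $\alpha\in J_x$. Since the probe's clause gates are all on, $x$ is accepted.

**Conclusion.** If $\varphi$ consists only of the $k$ clauses $x_\ell\vee\neg x_\ell$, every $x$ is accepted. There are $4k+3$ items and $O(k^2)$ types, and multiples of $2^{-k}$ lie in no $J_x$. This proves the first claim.

For the second, take a SAT instance on $x_3,\dots,x_k$. Add the clauses $\neg x_1$ and $x_2$, and all clauses $x_\ell\vee\neg x_\ell$. If the instance is unsatisfiable, (B) gives $\pi_1\le\epsilon$ everywhere. If it is satisfiable, (B) gives $\pi_1(1/4)\le\epsilon$, and (A) gives $\pi_1\ge1-\epsilon$ at a point of $(1/4,1/2)$. $\square$

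### D.2 Supporting lemma proofs

*Proof of Lemma 2.* Define the *core* of an anchor to be the anchor type, the core of a gate to be its links, and the core of $\mathsf N$ to be the willing and reluctant types. Let $\hat I_j$ be the normalized utility of item $j$ computed within its core.

The core of a level-$\ell$ item contributes at least $\zeta^\ell$ to $W_j$. The masses in the table, with their powers of $\zeta$ removed, sum to at most $M$. Any other type that lists the item has a mass carrying a higher power of $\zeta$, and has utility at most 1 for it. So types outside the core contribute at most $M\zeta^{\ell+1}+M\xi\le e\zeta^\ell$. By Proposition 1(i),

$$|\hat I_j-I^*|\le e\quad\text{for all }j.$$

Since $\hat I_{\mathsf T}+\hat I_{\mathsf F}\le1$, we have $I^*\le\frac12+e$. Also $I^*\ge1/n>e$. Hence $0<\hat I_j<1$ for every item.

The anchor type receives both anchors, so $a_{\mathsf F}=1+2\delta$. Each gate is received by one of its links, so its boost is at least that of some input. By induction, every gate has boost at least 1.

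Let $A=\max_ja_j$. For each gate, some link also receives another item. The gate's boost is therefore at most the boost of some input, or at most $\xi A$. By induction, it is at most $\max\{2,\xi A\}$. Similarly, $\delta a_{\mathsf N}\le\max\{1,\xi A\}$. Thus $\delta A\le\max\{2,\xi A\}$. As $\xi<\delta/2$, it follows that $A\le2/\delta$ and $\xi A<1$.

Every type has a listed item with score at least 1, so no type receives an unlisted item. In particular $\hat I_{\mathsf T}+\hat I_{\mathsf F}=1$, which gives

$$|\hat I_j-\tfrac12|\le2e\quad\text{for all }j.\tag{4}$$

The willing type supplies at most $\frac12-\delta<\frac12-2e$ of $\hat I_{\mathsf N}$. So the reluctant type receives $\mathsf N$ with positive probability, and $a_{\mathsf N}\ge1/\delta$. The willing type then receives only $\mathsf N$. By (4), the reluctant type receives $\mathsf N$ with probability at most $(\delta+2e)/(\frac12+\delta)<4\delta$. She therefore also receives $\mathsf T$, which forces $a_{\mathsf N}=1/\delta$.

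Her utility is at least $1-4\delta=1-\epsilon$. The anchor type has utility at least $1/(1+2\delta)\ge1-\epsilon$. The links and the willing type have utility 1. $\square$

*Proof of Lemma 3.* If gate $j$ is off, every link whose input is on receives only $j$, so $\hat I_j\ge\theta$. If gate $j$ is on, no link whose input is off receives $j$, so $\hat I_j\le\theta$. Now apply (4). $\square$

## E Proof of Theorem 3 and Corollary 4

### E.1 Main proof

Necessity follows from Proposition 2 by letting $\epsilon\to0$. For sufficiency, we use the following stability lemma.

**Lemma 4.** *Consider two problems on the same policy space, with linear utilities $U_i,I_j\in[0,1]$ and with $I^*\ge1/n$. Suppose corresponding utilities differ by at most $\zeta$ at every policy. Then their values of $I^*$ differ by at most $\zeta$. For $\gamma<1$, their values of $U^*(\gamma)$ differ by at most $\zeta+2n\zeta/(1-\gamma)$.*

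**Construction.** Put $d_t=\lceil1/\lambda_t\rceil$ and $\kappa_t=(1-\gamma)/u_t\in(0,1]$. Choose $\beta_t\in[0,1]$ with

$$\beta_t+(1-\beta_t)/d_t=\lambda_t.$$

The items are a *hit*, fixed by the involution, and a pair of mirror blocks $S_t,\bar S_t$ of $d_t$ items each, for every $t$. Let $\eta>0$ be small. Block $S_t$ has the following audience.

- Each item has a *specialist* type of mass $(1-\alpha)\beta_t$, with utility 1 for that item.
- One *generalist* type of mass $(1-\alpha)(1-\beta_t)$ has utility 1 for every item in the block.
- A fraction $\kappa_t$ of each of these types is *reluctant*, and also has utility $1/\eta$ for the hit.
- Each item has a *newcomer* type of mass $\alpha\,\eta^{1-2(T-t)}$, with utility 1 for that item.

Block $\bar S_t$ has the mirrored audience, with $\alpha$ and $1-\alpha$ exchanged. The hit has fans of mass $\eta^{-2}$, with utility 1 for it. All other utilities equal $\eta^{5T}$, and types of mass zero are omitted.

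This is a mirror market with the stated number of items. Newcomers have the same utility vectors as non-reluctant specialists, so there are at most $1+4\sum_t(d_t+1)\le4n$ types. Define the mixes by $\alpha_t/(1-\alpha_t)=\eta^{2(T-t)}$.

**The limit at $\alpha_t$.** Let $\eta\to0$. The total mass is $O(\eta^{-2T})$ and every $W_j\ge\eta^{2T}/2$, so the utilities $\eta^{5T}$ contribute vanishing shares. The share of the hit's fans in the hit tends to 1.

On an item of $S_{t'}$, the newcomers' share divided by that of the specialists and generalists is $\eta^{1+2(t'-t)}$. This tends to infinity for $t'<t$ and to zero for $t'\ge t$. On $\bar S_{t'}$ the ratio is $\eta^{1-2(T-t')-2(T-t)}$. It tends to infinity unless $t=t'=T$, in which case $\bar S_T$ behaves exactly like $S_T$.

In the limit, a reluctant type has normalized value 1 for the hit and 0 for all other items. Every other type has value 1 for its listed items and 0 elsewhere.

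Consider a policy with $U_{\min}\ge u$ in the limit problem. Each reluctant type receives the hit with probability at least $u$. For $t'\ge t$, the average of $I_j$ over $S_{t'}$ is therefore at most

$$\Big(\beta_{t'}+\frac{1-\beta_{t'}}{d_{t'}}\Big)\big((1-\kappa_{t'})+\kappa_{t'}(1-u)\big)=\lambda_{t'}(1-\kappa_{t'}u).$$

One policy meets all these bounds, item by item. Give the hit to its fans, and to reluctant types with probability $u$. Spread all remaining probability evenly over each type's listed block items. Under this policy, the hit and the blocks dominated by newcomers have $I_j=1$. Thus $(c,u)$ is attainable in the limit exactly when

$$c\le\lambda_{t'}\Big(1-(1-\gamma)\frac u{u_{t'}}\Big)\qquad\text{for all }t'\ge t.$$

Setting $u=0$ gives $I^*=\min_{t'\ge t}\lambda_{t'}=\lambda_t$. At $c=\gamma\lambda_t$, the constraint for $t'=t$ reads $u\le u_t$. By (1), $u=u_t$ satisfies all the others. Hence $U^*(\gamma)=u_t$. Lemma 4 transfers both conclusions to small $\eta>0$, with any desired accuracy. $\square$

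*Proof of Corollary 4.* The definition of $R$ is equivalent to

$$\frac\gamma R+(1-\gamma)\frac{1-p}{1-p'}=1.$$

By (1), each reversal multiplies $I^*$ by at least $R$, and $I^*$ never decreases on $(0,1/2]$. By Proposition 1, it can grow by a total factor of at most $\min\{n,K\}$. This proves the upper bound.

For the lower bound, fix $T\ge1$. Choose $0<\tilde p<p$ and $p'<\tilde p'<\gamma$ so close to $p$ and $p'$ that the corresponding base $\tilde R>R$ satisfies $\tilde R^T\le2R^T$. Concatenate the pairs

$$\big(\tilde R^{\,i-1-T},\,1-\tilde p\big),\ \big(\tilde R^{\,i-T},\,1-\tilde p'\big),\qquad i=1,\dots,T.$$

The first coordinates are nondecreasing, so (1) holds whenever $u_t\le u_{t'}$. When $u_t>u_{t'}$, we have $\lambda_t/\lambda_{t'}\le1/\tilde R$, and (1) holds by the definition of $\tilde R$.

Theorem 3, with small enough $\epsilon$, gives $T$ reversals from $p$ to $p'$. It uses at most $1+16\sum_{i=1}^TR^i\le17R^{T+1}/(R-1)$ items, and at most four times as many types. So $T$ reversals are possible whenever $68R^{T+1}/(R-1)\le\min\{n,K\}$, which proves the lower bound. $\square$

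### E.2 Supporting lemma proof

*Proof of Lemma 4.* The claim about $I^*$ is immediate. Let $\lambda'$ be its value in the second problem, and let $u$ be the value of $U^*(\gamma)$ in the first. Put $\theta=2n\zeta/(1-\gamma)$. We may assume $\theta<1$.

Evaluated in the second problem, an optimal policy for the first has $I_{\min}\ge\gamma\lambda'-2\zeta$ and $U_{\min}\ge u-\zeta$. Mix it with an item-optimal policy of the second problem, giving the latter weight $\theta$. The result has

$$I_{\min}\ge\gamma\lambda'+\theta(1-\gamma)\lambda'-2\zeta\ge\gamma\lambda',\qquad U_{\min}\ge u-\zeta-\theta.$$

Exchanging the two problems completes the proof. $\square$
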